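# How sparse can a mean field model of feature learning be?

Claude

*Autonomous unpublished manuscript*

## Abstract

In networks trained with stochastic gradient Langevin dynamics (SGLD), feature learning is often carried by a handful of neurons. Göring, Mingard, Nam and Louis proposed to recover this sparsification in mean-field (MF) theory by changing the prior through automatic relevance determination (ARD). We determine how far changing the prior can go.

For every prior with conditionally centred Gaussian output weights, their MF equations need at least $m/(R(1-m))$ neurons to carry an overlap $m$ with the target. Here $R$ is the best squared correlation of a single neuron with the target. The bound is sharp for even-order parity at infinite data.

The exact posterior obeys no such trade-off. We consider bias-free two-layer ReLU networks in NTK scaling on $k$-sparse parity, with fixed even $k\ge4$, dimension $d\to\infty$, width $d\ll N\le d^k$ and at least $N$ samples. For every overlap in $(0,1)$, at an explicit noise level, **exactly $2^{k-2}$ neurons** carry that overlap. At infinite data, plain MF gets the overlap right but uses order $(N/d)^{1/4}/\sqrt{\log(N/d)}$ neurons. If also $N\le d^2$, every MF-ARD fixed point with the symmetry of the task gets the overlap wrong, and needs $\Omega(d^{1/4})$ neurons to carry a constant overlap.

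## 1 Introduction

Finite networks improve on their kernel limits by adapting hidden units to the task, and often very few units adapt. Göring et al. (2025) trained a two-layer ReLU network on 4-sparse parity with SGLD. Only 9 of its 512 neurons became strongly correlated with the target, an effect they call *sparsification*.

They argue that plain MF theory largely misses this effect. They also argue that it is restored by MF-ARD, whose prior has one learnable precision per input coordinate. Their evidence for this is numerical. It leaves open whether ARD, or a better prior, can make an MF theory as sparse as the network it describes.

### 1.1 Related work

Earlier work falls into two groups.

*(1) Statistical physics of specialised neurons.* The MF equations studied here build on Rubin et al. (2024). Van Meegen & Sompolinsky (2025) found a bounded number of outlier neurons in non-lazy ReLU classifiers. Rubin et al. (2025) used scaling heuristics to predict finitely many specialised ReLU neurons on parity, together with their size. Baglioni et al. (2026) describe a few condensed units on top of a kernel-like bulk, and select their number by replica and Gaussian approximations. These are the closest precedents for our picture of the posterior, but their neuron counts are not proved.

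*(2) Minimum-norm representations.* For monomial activations, Morwani et al. (2024) showed that maximum-margin parity networks use weights of equal magnitude on the support. For ReLU networks, a norm cannot determine the neuron count, because splitting a neuron costs no norm. Kobialka et al. (2026) and Rügamer (2026) study the posterior along such splittings.

We resolve the count at the next order, which is entropic. The mechanism resembles the principle of fewest big jumps for heavy-tailed sums (Rhee et al., 2019). Our lower bound extends a zero-noise, single-mode calculation in the appendix of Göring et al., who also identify the optimal single-neuron direction.

Our **contributions** are:

- **A sharp limit on changing the prior:** MF theories with conditionally centred Gaussian output weights must trade accuracy against sparsity (Theorem 3.1).
- **An exact neuron count:** In the regime below, the interacting posterior has exactly $2^{k-2}$ specialised neurons (Theorem 3.2). This beats the MF bound by an arbitrarily large factor as the overlap approaches one.
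- **A comparison of MF and MF-ARD:** Under the conditions below, ARD moves the theory further from the posterior in both overlap and sparsity (Theorems 4.1 and 4.2).

| Model | Overlap | Neurons carrying it | Conditions |
|---|---|---|---|
| SGLD posterior | $m_*$ | exactly $2^{k-2}$ | $P\ge N$ |
| MF, any prior of Section 2.2 | if $m_*$ | at least $m_*/(R_k(1-m_*))$ | $P\ge N$ |
| Plain MF | $m_*$ | $\asymp (N/d)^{1/4}/\sqrt{\log(N/d)}$ | $P=\infty$ |
| MF-ARD | near 0 or 1 | $\Omega(d^{1/4})$ if near 1 | $P=\infty$, $N\le d^2$, symmetric |

*Table 1: Asymptotic results for parity of even order $k\ge4$ in the regime (4), with $P$ samples.*

## 2 Theory: Three models (SGLD → MF → MF-ARD)

Fix an even $k\ge4$ and a set $S\subset[d]$ of size $k$. Write $\chi_A(x)=\prod_{l\in A}x_l$. The target is $y=\chi_S$, and the $P$ training inputs are independent and uniform on $\{\pm1\}^d$.

Let $(g,h)$ be the training average of $gh$, with norm $\|\cdot\|$. For $P=\infty$ it is the average over the cube. Put
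$$\phi_w(x)=\max(0,w\cdot x),\qquad \Sigma(w)=\|\phi_w\|^2,\qquad J_A(w)=(\phi_w,\chi_A),\qquad J=J_S .$$
A superscript $\infty$ denotes the value at $P=\infty$. The noise strength is $\kappa$, and $\beta=\kappa^{-2}$.

### 2.1 SGLD posterior: Interacting neurons

We use the scaling and prior variances of the parity experiments of Göring et al. For vanishing step size, the stationary law of SGLD is the following posterior.

> **SGLD posterior**
> $$f=\frac1{\sqrt N}\sum_{i=1}^Na_i\phi_{w_i},\qquad p_{\rm GD}\propto\exp\Big(-\frac12\sum_i\big(a_i^2+d|w_i|^2\big)-\frac\beta2\|f-y\|^2\Big).\tag{1}$$

Neuron $i$ contributes $\tilde m_i=a_iJ(w_i)/\sqrt N$ to the overlap $m=(f,y)$.

### 2.2 MF theory: Independent neurons with a general prior

Let the prior $\pi$ be any law of $(w,b,a)$ under which $a$, given $(w,b)$, is $\mathcal N(0,b^2)$. It may be heavy-tailed, and it may depend on the data and on $S$.

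> **MF theory (fixed point equations)**
> $$p\propto\pi\cdot\exp\Big(-\frac{\beta a^2}{2N}\Sigma(w)+\frac{\beta a}{\sqrt N}(\phi_w,y-\bar f)\Big),\qquad \bar f=\sqrt N\,\langle a\phi_w\rangle_p.\tag{2}$$
> **Interpretation.** The overlap is $m=(\bar f,y)$. A set $B$ of hidden weights contains $n(B)=Np(w\in B)$ neurons on average. They carry the overlap $m(B)=\sqrt N\langle aJ(w)1_B\rangle_p$.

*Plain MF* takes $b=1$ and $w\sim\mathcal N(0,I/d)$. *MF-ARD* takes $b=1$ and independent $w_l\sim\mathcal N(0,1/\rho_l)$. For a fixed $\alpha_0>0$, it also requires
$$\rho_l=\frac{\alpha_0+N/2}{\alpha_0/d+(N/2)\langle w_l^2\rangle_p}.\tag{3}$$
We call a fixed point *symmetric* if $\rho$ is constant on $S$ and on its complement. Iterating (2) and (3) from the isotropic prior and $\bar f=0$ preserves this form.

### 2.3 The high-dimensional regime

Define
$$\mu=\frac{2^{1-k}}{\sqrt k}\binom{k-2}{k/2-1},\qquad R_k=2\mu^2,\qquad M=\sqrt{Nd},\qquad L=\log\frac Md .$$
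Our asymptotic results fix $m_*\in(0,1)$ and take
$$d\to\infty,\qquad N/d\to\infty,\qquad N\le d^k,\qquad \kappa^2=(1-m_*)\frac{\mu}{M}.\tag{4}$$

A neuron is *specialised* if its hidden weight lies in $B_*=\{|w|^2\ge L\}$. For comparison, $|w|^2\approx1$ under the isotropic prior. Throughout, $\sigma$ denotes a vector with entries $\pm1$ on $S$ and $0$ elsewhere.

## 3 Problem: MF cannot be as sparse and accurate as the posterior

### 3.1 A lower bound that does not depend on the prior

Let $R=\sup\{J(w)^2/\Sigma(w):\Sigma(w)>0\}$.

**Theorem 3.1.** *For every prior of Section 2.2, every $N,P,\kappa$, every solution of (2) and every measurable $B$,*
$$m(B)^2\le R\,n(B)\,m(1-m).\tag{5}$$
*In particular, if $m(B)=m$ and $n(B)=n$, then*
$$m\le\frac{nR}{1+nR}.\tag{6}$$
*For $P=\infty$ we have $R=R_k$, and for every $n\in(0,N]$ suitable priors come arbitrarily close to equality in (6). If $d\to\infty$ and $P/d\to\infty$, then $R\le R_k+o(1)$ in probability.*

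*Proof.* See Appendix A.2. ∎

The obstruction is the self-energy term $\Sigma$. It charges each neuron for its whole output, including the part that other neurons would cancel.

For $k=4$ we have $R_4=1/32$. At infinite data, nine MF neurons that carry the whole overlap therefore give $m\le9/41$. Even all 512 neurons give $m\le16/17$.

### 3.2 The posterior uses exactly $2^{k-2}$ neurons

**Theorem 3.2.** *Assume (4) and $N\le P\le\infty$. Draw the dataset, and then draw a network from (1). With probability tending to one, the following hold.*

1. *Exactly $2^{k-2}$ neurons are specialised.*
2. *Each has $|w_i|^2=(1+o(1))\,2^{2-k}m_*\mu^{-1}\sqrt{N/d}$ and lies within $o(1)$ of a line $\mathbb R\sigma$. These lines are distinct and share one value of $\chi_S(\sigma)$.*
3. *Each contributes $\tilde m_i=2^{2-k}m_*+o(1)$, and the other contributions sum to $o(1)$. The same holds for the test overlap, with $J^\infty$ in place of $J$.*

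*Proof.* See Appendix A.3. ∎

**Mechanism.** The best directions for a neuron are the lines $\mathbb R\sigma$. A constant fraction of the inputs satisfies $\sigma\cdot x=0$ and so sits on the kink of the ReLU. As a result, the correlation with the target falls linearly with the distance from the line.

This confines a large neuron to a thin tube, at an entropy cost of about $dL/2$. The posterior therefore uses as few large neurons as it can. Half of the $2^{k-1}$ lines suffice to represent parity up to an affine function, which the remaining neurons cancel at cost $O(d)$.

For $k=4$, four posterior neurons carry any prescribed overlap below one. Four MF neurons that carry the whole overlap give at most $1/9+o(1)$.

## 4 What plain MF and MF-ARD predict

### 4.1 Plain MF sparsifies, but too little

**Theorem 4.1.** *Assume (4) and $P=\infty$. Plain MF has a unique fixed point. It satisfies $m\to m_*$, $m(B_*)\to m_*$ and*
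$$n(B_*)\sim m_*\sqrt{\frac{2}{\mu^3(1-m_*)}}\;\frac{(N/d)^{1/4}}{\sqrt{\log(N/d)}}.$$

*Proof.* See Appendix A.4. ∎

A shared single-neuron law thus does allow sparsification: the law develops a rare component that carries the signal. The number $n$ of neurons in it balances an entropy cost of order $ndL$ against a self-energy of order $\beta/n$.

### 4.2 ARD widens the gap

**Theorem 4.2.** *Assume (4), $P=\infty$ and $N\le d^2$. Symmetric MF-ARD fixed points exist, and each satisfies*
$$m(1-m)\le Cd^{-1/4},\qquad n(B)\ge c\,m(B)^2d^{1/4}\quad\text{for every }B.$$
*Here $c,C>0$ depend only on $k,m_*,\alpha_0$.*

*Proof.* See Appendix A.5. ∎

Such a fixed point either fails to learn or overshoots the posterior overlap $m_*$. In the second case, it uses more neurons than plain MF by a diverging factor.

## 5 Conclusion

Changing the prior can make the MF equations sparser only up to the trade-off (6). On sparse parity, the exact posterior passes this limit with a fixed number of neurons. A theory that matches both its accuracy and its sparsity must alter the MF closure or give up conditionally centred Gaussian output weights.

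The asymptotic results concern the stationary law, bias-free ReLU networks and even parities. They say nothing about training times, and Theorem 4.2 does not cover asymmetric fixed points. They also do not contradict the numerical agreement that Göring et al. report at $d=35$. In particular, the limiting count of four is not a prediction for that experiment.

## A Proofs

Positive constants $c,C$ depend only on parameters that are held fixed, and asymptotic estimates are for large $d$. When $P<\infty$, these estimates discard a set of datasets of arbitrarily small fixed probability, on which $C$ may depend.

The symbols $\mathbb E,\mathbb P$ refer to independent standard Gaussian vectors $u,u_i\in\mathbb R^d$. We write $\hat\sigma=\sigma/\sqrt k$, and $\delta(u)$ for the distance from $u$ to the union of the lines $\mathbb R\sigma$. The letter $A$ ranges over the nonempty subsets of $S$ of even size.

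### A.1 Single-neuron estimates

The identity $\max(0,z)=z/2+\pi^{-1}\int_0^\infty(1-\cos tz)t^{-2}dt$ gives
$$J_A^\infty(u)=\frac{(-1)^{|A|/2+1}}{\pi}\int_0^\infty\prod_{l\in A}\sin(tu_l)\prod_{l\notin A}\cos(tu_l)\,\frac{dt}{t^2}.\tag{7}$$
We use three consequences.

- Bounding the sine product by $\min(1,t|u_S|)^2$ gives $|J^\infty_A(u)|\le|u_S|$.
- We have $J_A^\infty(\sigma)=\chi_A(\sigma)J_A^\infty(1_S)\neq0$, because at $u=1_S$ the sine and cosine have even exponents.
- The classical integral $\int_0^\infty t^{-2}\sin^kt\,dt=\pi\mu\sqrt k$ gives $J^\infty(\hat\sigma)=e_\sigma\mu$, where $e_\sigma=(-1)^{k/2+1}\chi_S(\sigma)$.

**Lemma A.1.** *(a) We have $|J^\infty(u)|\le\mu|u_S|$, and $R=R_k$ for $P=\infty$.*

*(b) Let $P/d\to\infty$, $\hat\mu=\max_{|u|=1}|J(u)|$ and $j=J/\hat\mu$. Then $\|\phi_u-\phi_{u'}\|\le2|u-u'|$, $\hat\mu=\mu+O(P^{-1/2})$, $R\le R_k+o(1)$, and*
$$|u|^2-j(u)^2\ge c\,|u|\,\delta(u).\tag{8}$$

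*Proof.* (a) Hölder's inequality in (7), followed by the AM–GM inequality, gives
$$|J^\infty(u)|\le\frac1\pi\prod_{l\in S}\Big(\int_0^\infty\frac{\sin^k(tu_l)}{t^2}dt\Big)^{1/k}=\mu\sqrt k\prod_{l\in S}|u_l|^{1/k}\le\mu|u_S|.\tag{9}$$
Equality holds at $\sigma$, and $\Sigma^\infty(u)=|u|^2/2$.

(b) We use two standard facts.

- The empirical second moment matrix has norm at most 2 with probability tending to one (Vershynin, 2018, Theorem 4.6.1). This gives the Lipschitz bound.
- Let $g$ be bounded and $\psi$ Lipschitz with $\psi(0)=0$. The training and population averages of $g(x)\psi(u\cdot x)$ differ by $O(\sqrt{d/P})$, uniformly in $|u|\le1$. This follows from symmetrisation and contraction (Ledoux & Talagrand, 1991, Theorem 4.12).

Thus $J-J^\infty\to0$ uniformly on the unit sphere. Taking $\psi(z)=\min(\max(0,z),T)^2$ with $T$ large gives $\Sigma\ge1/2-o(1)$ there, since the population fourth moment of $u\cdot x$ is at most 3. Hence $R\le R_k+o(1)$.

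Now let $\eta\perp\sigma$. If $\sigma\cdot x\neq0$ then $|\sigma\cdot x|\ge2$, so linearising the ReLU at $\sigma\cdot x$ has error at most $(\eta\cdot x)^2/2$. If $\sigma\cdot x=0$ then $y(x)=-e_\sigma$. Therefore
$$e_\sigma J(\sigma+\eta)\le e_\sigma J(\sigma)+e_\sigma\big(y1_{\sigma\cdot x>0},\eta\cdot x\big)-\big(1_{\sigma\cdot x=0},\phi_\eta\big)+|\eta|^2 .$$

At $P=\infty$ the second term vanishes, because the mean of $y1_{\sigma\cdot x>0}\,x$ is parallel to $\sigma$. Given $\sigma\cdot x=0$, the variable $\eta\cdot x$ is symmetric, with variance at least $|\eta|^2$ and fourth moment at most $C|\eta|^4$. So the subtracted term is at least $c|\eta|$. Finite $P$ changes both terms by $o(1)|\eta|$.

For $|\eta|$ below a small constant, it follows that $|J(\sigma+\eta)|\le\hat\mu|\sigma+\eta|-c|\eta|$. For unit vectors bounded away from the lines, (9) and compactness in $\mathbb R^k$ give $|J^\infty|\le\mu-c$, and hence $|J|\le\hat\mu-c/2$.

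By homogeneity, $|u|-|j(u)|\ge c\delta(u)$ for all $u$, which implies (8). In particular, $\hat\mu=\max_\sigma|J(\hat\sigma)|=\mu+O(P^{-1/2})$. ∎

**Lemma A.2.** *Let $s\ge d$.*

*(a) The ball with centre $\sqrt s\,\hat\sigma$ and radius $d/\sqrt s$ has Gaussian measure at least $\exp(-\frac s2-\frac d2\log\frac sd-Cd)$.*

*(b) For fixed $c>0$,*
$$\int_{s\le|u|^2\le s+d}e^{-c|u|\delta(u)}du\le C^d(d/s)^{(d-2)/2}.$$

*Proof.* (a) The ball has volume at least $(c\sqrt{d/s})^d$, and $|u|^2\le s+3d$ on it.

(b) Split the domain according to the nearest line. The coordinate along the line has modulus at most $\sqrt{2s}$. The transverse integral is at most $\int_{\mathbb R^{d-1}}e^{-c\sqrt s|\eta|}d\eta\le(C\sqrt{d/s})^{d-1}$. ∎

**Lemma A.3.** *(a) We have*
$$\mathbb E[J_A^\infty(u)^2\mid u_S]\le C|u_S|^2\big((|u_S|^2/d)^{|A|-1}+e^{-cd}\big).$$

*(b) Assume (4) and $P\ge N$. Put $\omega=\min(1,d^2/N)$ and $W=J^2+(J^\infty)^2+\omega\sum_AJ_A^2$. For every fixed $K$ there is $\varepsilon>0$ such that*
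$$\mathbb E\big[(e^{j^2/2+\varepsilon W}-1)\,1_{|u|^2\le Kd}\big]\le Cd/N .$$

*Proof.* (a) Apply Minkowski's inequality to (7), using
$$\mathbb E\cos^2(tu_l)=\tfrac12(1+e^{-2t^2})\le e^{-c\min(t,1)^2}.$$
The range $t\le1$ contributes at most $|u_S|^{|A|}\int_0^1 t^{|A|-2}e^{-cdt^2}dt$. The range $t\ge1$ contributes at most $|u_S|e^{-cd}$.

(b) First let $P=\infty$, and write $F=j^2/2+\varepsilon W$. Let $G$ be the event that at least $d/4$ coordinates outside $S$ have modulus in $[1/2,3/2]$. It is independent of $u_S$, and $\mathbb P(G^c)\le e^{-c_0d}$. On $G$, the cosine product in (7) has modulus at most $e^{-cdt^2}$ for $t\le1$.

Suppose $G$ holds and $1\le|u_l|\le\sqrt{Kd}$ for some $l\in S$. Keep the cosine product in the $l$-th factor of (9). It is at most $e^{-c/K}$ on $[1/(2|u_l|),1/|u_l|]$, and this interval carries a fixed fraction of that factor's integral. If there is no such $l$ and $|u|^2\le Kd$, then $j^2\le k$. Hence, for some $\varepsilon'(K)>0$,
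$$j^2\le(1-\varepsilon')|u_S|^2+k\qquad\text{on }G\cap\{|u|^2\le Kd\}.$$

Since $W\le C|u_S|^2$, a small $\varepsilon$ gives $F\le(\frac12-\frac{\varepsilon'}4)|u_S|^2+k$ on this set. By $e^F-1\le Fe^F$ and part (a), the set contributes $O(d^{1-k}+\omega/d)=O(d/N)$. On $G^c\cap\{|u|^2\le Kd\}$, a small $\varepsilon$ gives $F\le|u_S|^2/2+c_0d/2$. That set contributes $O(d^{k/2}e^{-c_0d/2})$.

For finite $P$, let $F^\infty$ be the exponent just treated. After decreasing $\varepsilon$,
$$j^2/2+\varepsilon W\le F^\infty+C\sum_A(J_A-J_A^\infty)^2 .$$
For fixed $u$ with $|u|^2\le Kd$, each difference is centred and sub-Gaussian over the data, with variance proxy $O(d/P)$. The exponential of the last term therefore has data average $1+O(d/P)$. Fubini's theorem, Markov's inequality and $P\ge N$ finish the proof. ∎

### A.2 Proof of Theorem 3.1

Put $r=y-\bar f$ and $\lambda=\beta b^2/(N+\beta b^2\Sigma(w))$, so that $\lambda\Sigma\le1$. Given $(w,b)$, the mean of $a/\sqrt N$ under $p$ is $\lambda\,(\phi_w,r)$. By Cauchy–Schwarz,
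$$m(B)^2=\big(N\langle\lambda\,(\phi_w,r)J\,1_B\rangle\big)^2\le N\langle\lambda J^21_B\rangle\cdot N\langle\lambda\,(\phi_w,r)^2\rangle .$$
The first factor is at most $Rn(B)$. By self-consistency, the second equals $(\bar f,r)=m-\|\bar f\|^2\le m-m^2$. This proves (5), (6) and $0\le m\le1$. The claims about $R$ are in Lemma A.1.

For sharpness, let $P=\infty$ and $b=1$. Let the prior on $w$ mix an atom at $0$ with the uniform law on the $2^k$ points $t\sigma$. Put $\theta=\lambda\Sigma(t\sigma)$ and $\bar f=my$, where $m=n\theta R_k/(1+n\theta R_k)$.

The tilt in (2) gives all points $t\sigma$ the same weight. We can therefore choose the mixture so that $Np(w\ne0)=n$. The average of $J(t\sigma)\phi_{t\sigma}$ over $\sigma$ is $J(t\sigma)^2y$, so
$$\sqrt N\langle a\phi_w\rangle=n\theta R_k(1-m)y=\bar f.$$
Thus (2) holds. Finally, $\theta\to1$ as $t\to\infty$. ∎

### A.3 Proof of Theorem 3.2

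Put $n_0=2^{k-2}$, $u_i=\sqrt d\,w_i$, $j_i=j(u_i)$ and $\Phi a=M^{-1}\sum_ia_i\phi_{u_i}$. Define $\hat m=m_*+o(1)$ by $\beta(1-\hat m)=M/\hat\mu$. Note that $\beta\asymp M$ and $dL\ll M\ll N$.

**Step 1: Integrating out $a$.** Let $\bar a$ attain
$$\Delta=\min_a\Big\{\frac12\sum_i(a_i-j_i)^2+\frac\beta2\|\Phi a-\hat my\|^2\Big\},$$
and let $\Gamma=\frac12\log\det(I+\beta\Phi^*\Phi)$. Complete the square in (1). Given the $u_i$, the vector $a$ is Gaussian with mean $\bar a$ and covariance at most $I$. Relative to the standard Gaussian law, the $u_i$ have posterior density
$$Z^{-1}\exp\Big(\frac12\sum_ij_i^2-\Delta-\Gamma\Big).$$

**Step 2: Controlling the determinant.** Let $\Gamma_{-i}$ be $\Gamma$ with neuron $i$ removed. The rank-one determinant formula gives $0\le\Gamma-\Gamma_{-i}\le C|u_i|^2/M$.

Put $Y_i=\mathbb E[\Gamma-\Gamma_{-i}\mid u_1,\dots,u_i]$, and let $\mathbb E_i$ average over $u_i$. Then $\Gamma-\mathbb E\Gamma=\sum_i(Y_i-\mathbb E_iY_i)$. For any function $g\ge0$, the inequality $e^{-Y_i}(1+g)\le1-Y_i+Y_i^2/2+g$ gives
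$$\mathbb E_i\big[e^{\mathbb E_iY_i-Y_i}(1+g(u_i))\big]\le\exp(Cd^2/M^2+\mathbb Eg).$$
Integrate successively over $u_N,\dots,u_1$. Since $Nd^2/M^2=d$,
$$\mathbb E\Big[e^{-\Gamma}\prod_i(1+g(u_i))\Big]\le\exp(-\mathbb E\Gamma+Cd+N\,\mathbb Eg).\tag{10}$$

**Step 3: A lower bound on $Z$.** Choose $\sigma_1,\dots,\sigma_{n_0}$, one from each pair $\pm\sigma$ with $\chi_S(\sigma)=1$. Averaging $|\sigma\cdot x|$ over this subgroup removes every Walsh mode except $1$ and $\chi_S$. With $r^2=\hat mM/(\mu n_0)$, we therefore have
$$\frac1M\sum_{i\le n_0}e_{\sigma_i}r\,\phi_{r\hat\sigma_i}=\hat my-\ell,\qquad \ell(x)=\ell_0+\ell_1\cdot x,\qquad|\ell_0|+|\ell_1|\le C.$$

For $i\le n_0$, restrict $u_i$ to the ball with centre $r\hat\sigma_i$ and radius $d/r$, and try $a_i=e_{\sigma_i}r$. Lemma A.1 and $P\ge N$ give
$$|j_i-a_i|\le C(d/r+r/\sqrt P)\le Cd/r .$$
The output of these neurons is within $Cd/M$ of $\hat my-\ell$.

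Leave the other $u_i$ Gaussian, and try
$$a_i=\frac{M}{N-n_0}\Big(\ell_0\sqrt{2\pi/d}+2\ell_1\cdot u_i\Big).$$
We have $\mathbb E\phi_u(x)=\sqrt{d/(2\pi)}$ and $\mathbb E[u\phi_u(x)]=x/2$. At every $x$, the total output of these neurons thus has mean $\ell(x)$ and variance $O(d/N)$. Lemma A.3(b) and a Gaussian tail bound give $N\mathbb Ej^2=O(d)$. Under this trial law, the mean of $\Delta$ is therefore at most
$$C\big(d+M^2/N+\beta d/N\big)=O(d).$$

The first $n_0$ neurons add $O(1)$ to $\Gamma$, so its trial mean is at most $\mathbb E\Gamma+C$. Also $j_i^2\ge r^2-Cd$ for $i\le n_0$. Jensen's inequality and Lemma A.2(a) yield
$$\log Z\ge-\mathbb E\Gamma-n_0dL/2-Cd.\tag{11}$$

**Step 4: A budget for large neurons.** For a large fixed integer $K$, take $\varepsilon$ from Lemma A.3(b) and define
$$\Lambda(u)=\begin{cases}\varepsilon W(u),&|u|^2\le Kd,\\[2pt] \dfrac{d-6}2\log\dfrac{2|u|^2}{Kd}+\dfrac{|u|^2-j(u)^2}4,&|u|^2>Kd.\end{cases}$$
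Let $g=e^{j^2/2+\Lambda}-1$. By (8) and Lemma A.2(b), the shell $ld\le|u|^2\le(l+1)d$ with $l\ge K$ contributes at most $C^d(4/K)^{(d-6)/2}l^{-2}$ to $\mathbb Eg$. Here $C$ does not depend on $K$, so for large $K$ these terms sum to at most $e^{-d}$. Together with Lemma A.3(b), this gives $N\mathbb Eg=O(d)$.

By (10) and (11), the posterior mean of $\exp(\Delta+\sum_i\Lambda(u_i))$ is at most $\exp(n_0dL/2+Cd)$. Hence, with posterior probability at least $1-e^{-d}$,
$$\Delta+\sum_i\Lambda(u_i)\le n_0dL/2+Cd.\tag{12}$$
We assume (12) from now on. All terms on its left are nonnegative.

**Step 5: At least $n_0$ lines are occupied.** Let $\mathcal I=\{i:|u_i|^2>Kd\}$. By (12), $\|\Phi\bar a-\hat my\|\to0$, and each of the sums
$$\sum_i(\bar a_i-j_i)^2,\qquad\sum_{i\notin\mathcal I}W(u_i),\qquad\sum_{i\in\mathcal I}(|u_i|^2-j_i^2)$$
is $O(dL)$. Hence so are $\sum_{i\notin\mathcal I}\bar a_i^2$ and $\sum_{i\in\mathcal I}|u_i|\delta(u_i)$. By Cauchy–Schwarz,
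$$\frac1M\sum_{i\notin\mathcal I}|\bar a_iJ_A(u_i)|\le\frac{CdL}{M\sqrt\omega}=C\max\Big(\frac{dL}M,\frac L{\sqrt d}\Big)\to0 .$$
Taking the inner product of $\Phi\bar a$ with $\chi_A$ now gives
$$\frac1M\sum_{i\in\mathcal I}\bar a_iJ_A(u_i)=m_*1_{A=S}+o(1).\tag{13}$$
The case $A=S$ shows that $\sum_{\mathcal I}j_i^2=O(M)$, and hence $\sum_{\mathcal I}|u_i|^2=O(M)$.

Assign each $i\in\mathcal I$ to a nearest line $\mathbb R\sigma$. Let $c_\sigma$ be the sum of $\mu|u_i|^2/M$ over the neurons assigned to that line. In (13), replace $\bar a_i$ by $j_i$, then $u_i$ by the nearer of $\pm|u_i|\hat\sigma$, and finally training averages by population averages. By the bounds above, each replacement costs $o(1)$. Since $J_A^\infty(1_S)\ne0$, we obtain
$$\sum_\sigma c_\sigma\chi_{S\setminus A}(\sigma)=m_*1_{A=S}+o(1).$$

The sum runs over the group $\{\pm1\}^S/\{\pm1\}$, whose characters are indexed by the even subsets of $S$. We have determined every Fourier coefficient of $c_\sigma$ except that of $\chi_S$. Thus, for some real $t$,
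$$c_\sigma=2^{1-k}\big(m_*+t\chi_S(\sigma)\big)+o(1).\tag{14}$$
One of the two classes $\{\chi_S(\sigma)=\pm1\}$ therefore has $c_\sigma\ge c$ on all of its $n_0$ lines.

**Step 6: Each of these lines has one specialised neuron.** For $i\in\mathcal I$, put $z_i=2|u_i|^2/(Kd)\ge2$. By (12), $\prod_{\mathcal I}z_i\le Ce^{n_0L}$. On each of the $n_0$ lines,
$$\prod z_i\ge\sum z_i\ge ce^L .$$
So $\prod z_i/\sum z_i\le C$ on each of these lines, and the product over all other lines is at most $C$.

On each of the $n_0$ lines, call a neuron with the largest $z_i$ the *leader*, and let $Q$ be the product of the other $z_i$. The line holds at most $1+\log_2Q$ neurons, so $Q/(1+\log_2Q)\le C$. Thus $Q$ is bounded. Apart from the leaders, $\mathcal I$ therefore contains $O(1)$ neurons, each with $|w_i|^2=O(1)$.

It follows that $c_\sigma\to0$ on the other class. Then (14) forces $c_\sigma\to m_*/n_0$ on the leaders' lines. Each leader also has $\delta(w_i)=O(L\sqrt{d/M})=o(1)$. This proves claims 1 and 2.

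The conditional mean of a leader's contribution $a_iJ(u_i)/M$ tends to $m_*/n_0$, and its variance is $O(1/M)$. Over the non-leaders, the sums of $\bar a_i^2$, $J(u_i)^2$ and $J^\infty(u_i)^2$ are all $O(dL)$. Their total contribution thus has mean $O(dL/M)$ and variance $O(dL/M^2)$. The same estimates hold with $J^\infty$, which proves claim 3. ∎

### A.4 Proof of Theorem 4.1

**Step 1: Reduction to one equation.** This step applies to $b=1$ and any centred Gaussian prior on $w$ with diagonal covariance. Let $Z_1(r)$ be the normaliser in (2) at residual $r=y-\bar f$. Solutions of (2) are the stationary points of
$$\mathcal H(r)=\tfrac\beta2\|r-y\|^2+N\log Z_1(r).$$
This function is strongly convex, so there is exactly one solution. It is invariant under $r(x)\mapsto\chi_S(x')\,r(x'\odot x)$ for every $x'\in\{\pm1\}^d$. Hence $\bar f=my$.

Put
$$\nu=\frac\beta{2N},\qquad z=\nu|w|^2,\qquad X=\frac{\beta^2(1-m)^2J(w)^2}{N(1+z)},$$
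and let $p_0\propto(1+z)^{-1/2}\pi$ be a probability law on $w$. Integrating out $a$ gives
$$p=e^{X/2}p_0/Z_0,\qquad\langle X\rangle=2\nu\,m(1-m).\tag{15}$$
Jensen's inequality gives $0\le\log Z_0\le\langle X\rangle/2\to0$, so $1\le Z_0\le2$.

For plain MF, set $u=\sqrt d\,w$, $\zeta=\nu/d\asymp1/M$ and $h=(1-m)/(1-m_*)$. Then $X=h^2j^2/(1+\zeta|u|^2)$. The density of $p$ relative to the Gaussian law is $\asymp(1+z)^{-1/2}e^{X/2}$, and
$$m(B)=\frac{N\mu}{M}\Big\langle\frac{hj^2}{1+z}1_B\Big\rangle.\tag{16}$$

**Step 2: An upper bound on $h$.** Define
$$\Psi_h(s)=\frac{h^2s}{1+\zeta s}-s-d\log\frac sd,\qquad s_*=\sqrt{\frac{dL}{2\zeta}} .$$
Then $dL\ll s_*\ll M$ and $\log(s_*/d)\sim L/2$. The ball of Lemma A.2(a) with $s=s_*$ has $p$-mass at least $\exp(\Psi_h(s_*)/2-Cd)$. Hence $\Psi_h(s_*)\le Cd$, which gives
$$h^2\le\bar h^2:=1+(2+o(1))\zeta s_* .$$

**Step 3: Locating the signal.** Fix a small $\eta>0$. Call a set $E$ *negligible* if $N\langle(1+|u|^2)1_E\rangle\to0$.

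The set where $|u|^2\ge s_*/2$ and $X\le(1-\eta)|u|^2$ is negligible, by a Gaussian tail bound and $s_*\gg d$. It contains $\{z\ge2\}$.

For $d\le s\le2/\zeta$, (8) and Lemma A.2(b) bound the $p$-mass of the shell $s\le|u|^2\le s+d$ by $\exp(\Psi_{\bar h}(s)/2+Cd)$. With $s=ts_*$,
$$\Psi_{\bar h}(s)=\frac{dL}2\cdot\frac{(2+o(1))t-t^2}{1+\zeta s}-d\log\frac sd .$$
If $s\ge3d$ and $|t-1|\ge\eta$, this is at most $-c_\eta d\log(s/d)$:

- For $t\ge3$, the first term is negative.
- For $1/9\le t\le3$, the expression equals $-\frac{dL}2((t-1)^2+o(1))$.
- For $t\le1/9$, the first term is at most $\frac32dLt$. Since $s^{-1}\log(s/d)$ decreases for $s\ge3d$, we also have $\log(s/d)\ge3Lt$.

For a large fixed $K$, the set where $|u|^2\ge Kd$ and $\big||u|^2/s_*-1\big|\ge2\eta$ is therefore negligible. By (16), $\bar h\to1$ and Lemma A.3(b), the set $|u|^2\le Kd$ carries overlap $O(d/M)$. It is also disjoint from $B_*$.

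**Step 4: Counting.** What remains is the set
$$E_*=\big\{\big||u|^2/s_*-1\big|<2\eta,\ X>(1-\eta)|u|^2\big\}\subset B_* .$$
If $h^2\le1-\eta$ along a subsequence, then $E_*$ is empty and $m\to0$. This gives $h\to1/(1-m_*)>1$, a contradiction. Thus $h\to1$ and $m\to m_*$.

By (16), each neuron in $E_*$ contributes $(1+O(\eta))\mu s_*/M$ on average. Letting $\eta\to0$ gives
$$n(B_*)\sim\frac{m_*M}{\mu s_*}=\frac{m_*}\mu\sqrt{\frac\beta{dL}},$$
which is the stated expression. ∎

### A.5 Proof of Theorem 4.2

For existence, minimise $\alpha_0\sum_l(\rho_l/d-\log\rho_l)-\min_r\mathcal H$ over symmetric $\rho$. A minimiser exists because $\min_r\mathcal H\le\mathcal H(0)\le\beta/2$. By the envelope theorem and symmetry, it satisfies
$$N(\rho_l\langle w_l^2\rangle-1)=2\alpha_0(1-\rho_l/d),\tag{17}$$
which is equivalent to (3).

Now take any symmetric fixed point, with $\rho_l=1/v$ on $S$ and $\rho_l=d/V$ elsewhere. Put $\tau=m(1-m)$. We may assume $\tau\ge d^{-1/4}$. Our assumptions give $\beta^2/N\asymp d$, $\beta\le Cd^{3/2}$ and $cd^{-1/2}\le\nu\to0$.

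With $\xi=w_S/\sqrt v$, Lemma A.1(a) gives
$$X\le H|\xi|^2,\qquad H:=\beta^2(1-m)^2\mu^2v/N\asymp dv(1-m)^2 .$$
Equation (17) implies $\langle w_l^2\rangle\le2/\rho_l$. Integration by parts in (15) gives $\sum_l(\rho_l\langle w_l^2\rangle-1)=\langle(X-z)/(1+z)\rangle$. Summing (17) therefore yields
$$N\Big\langle\frac z{1+z}\Big\rangle=N\Big\langle\frac X{1+z}\Big\rangle+2\alpha_0\Big(\frac k{dv}+\frac{d-k}V-d\Big).\tag{18}$$

Let $\bar z$ be the prior mean of $z$. Under the prior, $z$ is a sum of two independent scaled chi-square variables, each with at least four degrees of freedom. One of them has mean at least $\bar z/2$. Hence $\pi(\bar z/4\le z\le C\bar z)\ge c$, and the prior mean of $(1+z)^{-1/2}$ is at most $C(1+\bar z)^{-1/2}$. Thus
$$p\ge c\sqrt{\frac{1+\bar z}{1+z}}\;e^{X/2}\,\pi.\tag{19}$$

**Step 1: $\nu V\le1$.** From $\beta\tau=N\langle X\rangle\le CNdv$ we get $1/(dv)=o(N)$. If $\nu V>1$, the right side of (18) is then at most $o(N)$. But $\bar z\ge1/2$, so (19) makes the left side at least $cN$. This is a contradiction.

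**Step 2: $H\le C$ and $v\le Cd^{-1/2}$.** Put $r^2=v+32/(\mu^2\nu)$, and consider the set
$$|w_S-r\hat\sigma|\le\mu r/4,\qquad|w_{S^c}|\le\mu r/4 .$$
By Step 1 and Markov's inequality, the second condition has prior probability at least $1/2$. The set thus has prior mass at least $ce^{-C/(\nu v)}$.

Since $J$ is 1-Lipschitz, $|J|\ge\mu r/2$ on this set. Also $1+z\le C\nu r^2\le C(1+\bar z)$ there, so $X\ge c\beta(1-m)^2$. Now (19) gives
$$1\ge c\exp\big(c\beta(1-m)^2-C/(\nu v)\big).$$
As $\beta(1-m)^2\to\infty$, we conclude that $\nu v\beta(1-m)^2\le C$. Hence $H\le C$ and $v\le C/(d\tau^2)\le Cd^{-1/2}$.

**Step 3: $V\ge cd^{-1/4}$.** The left side of (18) is at most $N\langle z\rangle\le\beta(kv+V)$. So $d/V\le C(d+d^{3/2}V)$, which gives the claim.

**Step 4: The ARD equation on $S$.** Write $\langle\cdot\rangle_0$ for the average under $p_0$. Integration by parts gives
$$\langle|\xi|^2-k\rangle_0=-\nu v\,\langle|\xi|^2/(1+z)\rangle_0\ge-k\nu v .$$
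Equation (17) gives $\langle|\xi|^2-k\rangle\le2\alpha_0k/N$. Together with $Z_0\le2$, these imply
$$\big\langle(|\xi|^2-k)(e^{X/2}-1)\big\rangle_0\le C(1/N+\nu v).$$

We have $Xe^{X/2}\le(2+X)(e^{X/2}-1)$. Since $H\le C$, we also have
$$2+X\le C(|\xi|^2-k)+C'1_{|\xi|^2\le2k}.$$
On $\{|\xi|^2\le2k\}$, $e^{X/2}-1\le CX\le CJ^2/v$. Moreover $p_0\le C\pi$, because $\bar z\le2$. Using (15), and Lemma A.3(a) with $u=w\sqrt{d/V}$, we obtain
$$2\nu\tau\le\langle Xe^{X/2}\rangle_0\le C\big(1/N+\nu v+(v/V)^{k-1}+e^{-cd}\big).$$

Steps 2 and 3 give $v/V\le Cd^{-1/4}$. As $k\ge4$ and $\nu\ge cd^{-1/2}$, it follows that $\tau\le Cd^{-1/4}$. The bound on $n(B)$ now follows from (5). ∎
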